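# Efficient Estimation for Semiparametric Regression Models with Multi-State Data under Arbitrary Disease-Driven Examinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stage of a chronic disease is often seen only at examinations that are themselves prompted or delayed by the unobserved course of the disease. The usual interval-censored likelihood is then invalid, and the accepted remedy is to model the examination process. We show that no such model is needed for Markov proportional intensity models with unspecified baseline intensities. We allow the examination times to be stopping times with arbitrary dependence on the past and characterize exactly the parameters that are compatible with the data. Suppose that the observed examination times are suitably spread out and that every subject leaves the study at an examination, for whatever reason. Then all parameters are identified. If subjects can instead disappear between examinations with probability $\gamma$, the identified set has diameter $O(\gamma)$, and this order is sharp. In the identified case, we construct an estimator of the regression parameters that is root-$n$ consistent and asymptotically normal uniformly over examination schemes. It attains the semiparametric efficiency bound whenever the examination rates are bounded.

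*Keywords:* Informative observation times; Interval censoring; Optional stopping; Proportional intensity; Semiparametric efficiency; Skorokhod embedding

## 1 Introduction

A patient whose lung disease has worsened tends to come to the clinic early. A person who has developed dementia may put off an appointment or leave a study. In both cases, the time of an examination depends on a transition that nobody has yet observed. The standard likelihood for interval-censored multi-state data multiplies transition probabilities between successive examinations. It is justified when the next examination depends only on what has been recorded, but not under self-selection of this kind (Grüger et al., 1991).

That likelihood underlies the parametric methods of Kalbfleisch and Lawless (1985), the semiparametric theory of Gu et al. (2022), and the nonparametric estimator of Gomon and Putter (2024). Disease-driven examinations have been handled by specifying a joint model for the disease and the examinations (Sweeting et al., 2010; Lange et al., 2015; Cook and Lawless, 2021). Lawless and Cook (2019) treated dependent loss to follow-up in a similar way. The conclusions rest on the added model, which a recent review regards as necessary (Gorfine et al., 2025). Gu et al. (2022) end by posing the extension of their theory to disease-driven examinations and informative loss to follow-up. They expect the former to be very difficult without strong assumptions on the intensities of the joint model.

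In this article, we solve that problem for the Markov proportional intensity model, with no joint model. An examination that cannot foresee the future is a stopping time, so the martingales of the disease process remain martingales when sampled at examinations. We first determine all the restrictions that the model places on the data. We then show that identification depends on how follow-up ends. Finally, we construct an estimator that is asymptotically normal uniformly over examination schemes, and we prove that it is semiparametrically efficient. The transition graph may contain cycles. We omit the random effects of Gu et al. (2022), and we show that identification would fail if they were kept.

Several ideas are borrowed. For a single interval, our characterization is the space–time case of the embedding criterion of Rost (1971). Moment conditions for Markov processes were developed by Hansen and Scheinkman (1995) and, under a model for random sampling times, by Duffie and Glynn (2004). The martingale property of successive predictions is used by Jewell and Nielsen (1993). The form of our information bound, and the use of a growing set of instruments to attain it, come from the theory of conditional moment restrictions (Chamberlain, 1987, 1992; Ai and Chen, 2012).

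## 2 Theory and Methods

### 2.1 Models, Data, and Restrictions

Let $S(t)$, $0\le t\le\tau$, be a right-continuous process on the states $1,\dots,K$. Let $\mathcal D$ be the set of possible direct transitions, and $\mathcal S$ the set of non-absorbing states.

A subject is examined at times $0=T_0<T_1<\cdots$. At the $l$th examination we record the state $S_l=S(T_l)$, a covariate vector $X_l\in[-1,1]^d$, and an indicator $C_l$ that the subject stays in the study, with $C_l=0$ if $T_l=\tau$. If $C_l=1$ but no further examination occurs by time $\tau$, we set $T_{l+1}=\infty$. The record ends when $C_l=0$ or $T_{l+1}=\infty$. This happens after finitely many examinations, and all later indicators are set to zero. Write $H_l=(T_r,S_r,X_r,C_r)_{r\le l}$. The data are $n$ independent records.

We assume that there is a filtration $(\mathcal F_t)$, satisfying the usual conditions, such that $S$ is adapted, each $T_l$ is a stopping time, and $H_l$ is $\mathcal F_{T_l}$-measurable. When $C_l=1$ and $T_l<t\le T_{l+1}$, the process counting transitions from $j$ to $k$ has $(\mathcal F_t)$-intensity
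$$
1\{S(t-)=j\}\,\lambda_{jk}(t)\exp(\beta_{jk}^{\rm T}X_l),\qquad (j,k)\in\mathcal D. \tag{1}
$$
The parameter is $\theta=(\beta,\lambda)$, with true value $\theta_0$. We call everything else the *examination scheme*.

Examinations and withdrawals may depend on the entire unobserved disease history and on unrecorded variables. An examination may also coincide with a transition. The substantive assumption is that, given the current state and covariates, these influences carry no further information about future transitions.

The scheme is *closed* if $C_l=1$ implies $T_{l+1}\le\tau$. In a closed scheme, the last examination is known to be the last when it takes place: it is either a closing examination at $\tau$ or an exit examination.

Let $Q_\theta(t,x)$ be the intensity matrix in (1), and $P_\theta(s,t;x)$ its transition probability matrix. Put $U_\theta(t,x)=P_\theta(t,\tau;x)$ and $U_\theta(\infty,x)=0$. Let $e_j$ be the $j$th unit row vector, and $M_{jk}$ the compensated counting process. If (1) holds, the backward equation gives
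$$
d_u\{e_{S(u)}P_\theta(u,t;X_l)\}=\sum_{(j,k)\in\mathcal D}(e_k-e_j)P_\theta(u,t;X_l)\,dM_{jk}(u) \tag{2}
$$
for $T_l<u\le T_{l+1}\wedge t$. Define the residual
$$
\xi_l(\theta)=C_l\{e_{S_{l+1}}U_\theta(T_{l+1},X_l)-e_{S_l}U_\theta(T_l,X_l)\}.
$$
By optional stopping, every closed scheme satisfies
$$
E\{\xi_l(\theta_0)\mid H_l\}=0,\qquad l=0,1,\dots. \tag{3}
$$
Equation (3) expresses $U_{\theta_0}(T_l,X_l)$ through its values at later times. It is a Volterra equation with an observable kernel and the known boundary value $U_{\theta_0}(\tau,x)=I$.

For a general scheme, let $F(dt\mid H_l)$ be the row vector with entries $\Pr(T_{l+1}\in dt,S_{l+1}=k\mid H_l)$. On $\{C_l=1\}$, define
$$
p_\theta(t\mid H_l)=e_{S_l}P_\theta(T_l,t;X_l)-\int_{(T_l,t]}F(du\mid H_l)P_\theta(u,t;X_l),\qquad T_l\le t\le\tau. \tag{4}
$$
We say that $\theta$ is *compatible* with a distribution of records if $\theta$, together with some examination scheme, generates that distribution.

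### 2.2 Minimum Chi-Square Estimation

Let $\Theta=\{\theta:|\beta|\le B,\ 0\le\lambda_{jk}\le B\}$, where $B$ is known. Let $\alpha>1$ be the smoothness index in Condition 4 below. Divide $[0,\tau]$ into $m=\lceil n^\kappa\rceil$ equal pieces. Let $\mathcal V_n$ be the linear space of pairs $(b,h)$ in which $b$ has the dimension of $\beta$ and each $h_{jk}$ is a polynomial of degree at most $\lceil\alpha\rceil-1$ on every piece.

We group the histories with $C_l=1$ into cells. Put $L_n=\lceil(\log n)^{1/2}\rceil$ and $J=mL_n$. A cell $c$ specifies:

- an index $l\le L_n$ and the states $S_0,\dots,S_l$;
- which of $L_n$ equal subintervals contains each of $T_1,\dots,T_{l-1}$ and each coordinate of $X_0,\dots,X_l$;
- if $l\ge1$, which of $J$ equal subintervals of $(0,\tau)$ contains $T_l$.

There are at most $R_n=(L_n+1)(KL_n^{d+1})^{L_n+1}=n^{o(1)}$ choices for the first two items. Set $\sigma_c=1$ if $l=0$ and $\sigma_c=J$ otherwise. Let $g(\theta)$ be the column vector that stacks
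$$
g_c(\theta)=\sigma_c^{1/2}\,1\{H_l\in c\}\,\xi_l(\theta)^{\rm T}.
$$

Write $\mathbb P_n$ for the empirical measure. The initial estimator $\tilde\theta$ minimizes $|\mathbb P_ng(\theta)|$ over $\Theta\cap\mathcal V_n$. Let $\widehat G$ be the derivative of $\mathbb P_ng$ along $\mathcal V_n$ at $\tilde\theta$. Let $\widehat\Omega$ be block diagonal with blocks $\mathbb P_n\{g_c(\tilde\theta)g_c(\tilde\theta)^{\rm T}\}$, and put $\widehat W=(\widehat\Omega+R_n^{-2}I)^{-1}$. The final estimator takes one weighted Gauss–Newton step:
$$
\widehat\theta=\tilde\theta-\widehat\Phi\,\mathbb P_ng(\tilde\theta),\qquad \widehat\Phi=(\widehat G^{\rm T}\widehat W\widehat G)^{-1}\widehat G^{\rm T}\widehat W .
$$
We estimate the covariance matrix of $n^{1/2}\widehat\beta$ by $\widehat V=\widehat\Phi_\beta\widehat\Omega\widehat\Phi_\beta^{\rm T}$, where $\widehat\Phi_\beta$ consists of the rows for $\beta$.

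## 3 Identification and Asymptotic Theory

Write $\bar h(t)=\int_t^\tau h(u)\,du$. For $v=(b,h)$, define
$$
\|v\|^2=|b|^2+|\bar h(0)|^2+\|\bar h\|_2^2,
$$
where $\|\cdot\|_2$ is the $L_2[0,\tau]$ norm. In terms of the cumulative intensities $\Lambda(t)=\int_0^t\lambda$, the distance $\|\theta-\theta_0\|$ is equivalent to $|\beta-\beta_0|+|\Lambda(\tau)-\Lambda_0(\tau)|+\|\Lambda-\Lambda_0\|_2$. We use the following conditions.

**Condition 1.** $|\beta_0|<B$, and each $\lambda_{0jk}$ is continuous on $[0,\tau]$ with values in $(0,B)$.

**Condition 2.** There are an integer $l_0$ and a finite measure $\pi$, whose support lies in no affine hyperplane, such that for each $j\in\mathcal S$,
$$
\Pr(C_0=1,S_0=j,X_0\in dx)\ge\pi(dx),
$$
$$
\sum_{l=1}^{l_0}\Pr(C_l=1,S_l=j,X_l\in dx,T_l\in dt)\ge\pi(dx)\,dt,\qquad 0<t<\tau.
$$

**Condition 3.** On $\{C_l=1\}$, the conditional law of $T_{l+1}$ given $H_l$, restricted to $(T_l,\tau)$, has a density bounded by a constant $M$.

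**Condition 4.** The scheme is closed, and $\lambda_0$ is Hölder smooth of order $\alpha>1$.

**Condition 5.** On $(T_l,\tau)$, the density $f(t\mid H_l)$ of $F(\cdot\mid H_l)$ satisfies $f(t\mid H_l)\le Mp_{\theta_0}(t\mid H_l)$ coordinatewise.

**Remark 1.** Conditions 2 and 3 concern only the distribution of the records. They require that each non-absorbing state be seen throughout the study and that examinations not pile up except at $0$ and $\tau$. Neither identifiability nor nonsingularity of an information operator is assumed. The $k$th entry of $p_{\theta_0}(t\mid H_l)$ is the probability of being in state $k$ at time $t$ and not yet re-examined. Thus Condition 5 bounds the examination rate in each state. It is used only for efficiency.

The first theorem describes the identified set for any distribution of records.

**Theorem 1.** *Let the baseline intensities in $\theta$ be bounded away from $0$ and $\infty$. Then $\theta$ is compatible with the distribution of the records if and only if, for every $l$ and almost surely on $\{C_l=1\}$,*
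$$
p_\theta(t\mid H_l)\ge0\quad\text{coordinatewise for all }t\in[T_l,\tau]. \tag{5}
$$

**Theorem 2.** *Under Conditions 1–3, there are constants $c_1,c_2>0$ with the following properties. They depend on the scheme only through $(l_0,\pi,M)$.*

*(a) If $\Pr(T_{l+1}=\infty\mid H_l)\le\gamma$ on $\{C_l=1\}$ for all $l$, then every compatible $\theta\in\Theta$ satisfies $\|\theta-\theta_0\|\le c_1\gamma$. In particular, $\theta_0$ is identified when the scheme is closed.*

*(b) If $p_{\theta_0}(t\mid H_l)\ge\gamma\,e_{S_l}P_{\theta_0}(T_l,t;X_l)$ on $\{C_l=1\}$ for all $l$ and $t\in[T_l,\tau]$, then every $\theta$ with $|\beta-\beta_0|+\|\lambda-\lambda_0\|_\infty\le c_2\gamma$ is compatible.*

Both hypotheses hold if an otherwise closed scheme loses each subject independently with probability $\gamma$ after each examination. The order in (a) is therefore sharp.

**Theorem 3.** *Suppose that Conditions 1–4 hold.*

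*(a) If $0<\kappa<1/3$, then for every $\epsilon>0$,*
$$
\|\tilde\theta-\theta_0\|=O_p\big[n^\epsilon\{(m/n)^{1/2}+m^{-\alpha-1}\}\big].
$$
*The choice $\kappa=1/(2\alpha+3)$ gives the rate $n^{-(\alpha+1)/(2\alpha+3)+\epsilon}$.*

*(b) If $1/(2\alpha+2)<\kappa<1/4$, then*
$$
\widehat V^{-1/2}n^{1/2}(\widehat\beta-\beta_0)\to N(0,I)
$$
*in distribution. With probability tending to one, the eigenvalues of $\widehat V$ lie in a fixed compact subset of $(0,\infty)$.*

*Both parts remain true if the scheme changes with $n$, provided that $(l_0,\pi,M)$ is fixed.*

Wald confidence regions thus have asymptotically correct coverage uniformly over these schemes.

Let $\dot\xi_l[v]$ be the derivative of $\xi_l$ at $\theta_0$ in the direction $v$. Define
$$
D_l[v]=-E(\dot\xi_l[v]\mid H_l),\qquad \Sigma_l=\operatorname{var}\{\xi_l(\theta_0)\mid H_l\}.
$$

**Theorem 4.** *Suppose that Conditions 1–5 hold and $1/(2\alpha+2)<\kappa<1/4$. Then $\widehat\beta$ is semiparametrically efficient in the model in which $\lambda$ and the closed examination scheme are unknown. We have $n^{1/2}(\widehat\beta-\beta_0)\to N(0,V^*)$ in distribution and $\widehat V\to V^*$ in probability, where*
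$$
b^{\rm T}(V^*)^{-1}b=\inf_{h\text{ smooth}}E\sum_{l\ge0}D_l[(b,h)]\,\Sigma_l^{-}\,D_l[(b,h)]^{\rm T}
$$
*and $\Sigma_l^-$ is the Moore–Penrose inverse.*

All four theorems are proved in the Appendix.

## 4 Examples

**Failure of the usual likelihood.** Consider a single transition from state 1 to state 2, with constant intensity $\lambda_0$. Subjects are examined at routine times, at $\tau$, and at the moment of the transition. The reason for an examination is not recorded.

Let $\Delta$ be the length of the interval that ends with the transition. For a subject who makes the transition, the interval-censored score for $\lambda$ exceeds the exact-data score by
$$
\frac{\Delta}{1-e^{-\lambda_0\Delta}}-\frac1{\lambda_0}>0.
$$
For other subjects the two scores agree. The exact-data score has mean zero, so $\lambda_0$ does not maximize the expected interval-censored log-likelihood. Equation (3) still holds. On $\{S_l=1,C_l=1\}$, it reads
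$$
E\big[1\{S_{l+1}=1\}e^{\lambda_0(T_{l+1}-T_l)}\mid H_l\big]=1.
$$

**Schemes that satisfy the conditions.** Let $X_l=X$ have a nonsingular covariance matrix, and let $\Pr(S_0=j\mid X)$ be bounded away from zero for $j\in\mathcal S$. Let examinations occur with any $(\mathcal F_t)$-intensity lying between two positive constants, never simultaneously with a transition, and add a closing examination at $\tau$. The lower bound gives Condition 2 with $l_0=1$. The upper bound gives Conditions 3 and 5.

Informative withdrawal at examinations may be added, provided that the conditional probability of staying is bounded away from zero. An exactly recorded death is one more examination at a stopping time. It preserves Conditions 2–4, though not Condition 5.

**Random effects destroy identification.** Let everyone start in state 1 of a two-state model with intensity $Z\lambda(t)$, where $Z$ is unobserved with a known log-normal law. In the true scheme, $T_1$ is independent of everything else, with density $1/(2\tau)$ on $(0,\tau)$ and mass $1/2$ at $\tau$. The only other follow-up examination is at $\tau$.

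Put $\mathcal L(y)=Ee^{-yZ}$. Take any $\Lambda$ with a positive continuous derivative that is uniformly close to $\Lambda_0$ and equals $\Lambda_0$ outside $[\tau/3,2\tau/3]$. There is a function $r_1(t,Z)\in[0,2]$ such that
$$
E\{r_1(t,Z)e^{-Z\Lambda(t)}\}=\mathcal L\{\Lambda_0(t)\},\qquad E\{r_1(t,Z)e^{-Z\Lambda(\tau)}\}=\mathcal L\{\Lambda_0(\tau)\}.
$$
Indeed, take $1$ plus a linear combination of the two exponentials, whose Gram matrix is uniformly nonsingular on $[\tau/3,2\tau/3]$. Also let $r_2(t)=[1-\mathcal L\{\Lambda_0(t)\}]/[1-\mathcal L\{\Lambda(t)\}]\in[0,2]$.

Given $Z$, set $F_k(dt)=r_kP^{(1,k)}(0,t;Z,\Lambda)\,dt/(2\tau)$ for $t<\tau$. The integral in (4) is at most $(t/\tau)e_1P(0,t;Z,\Lambda)$. Hence (5) holds when the remaining mass $p(\tau-)$ is placed at $\tau$. Theorem 1, applied given $Z$, yields a closed scheme under $\Lambda$. By the choice of $r_1$ and $r_2$, this scheme reproduces the law of $(T_1,S_1,S(\tau))$. Thus $\Lambda_0$ is not identified.

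## 5 Discussion

For Markov proportional intensity models, dependence of the examinations on the disease does not prevent identification or root-$n$ inference. What does prevent identification is follow-up that ends without an examination. The practical consequence is that exit and closing examinations can replace a model for the examination process. They are needed only in a subsample satisfying Conditions 2–4, since $C_0$ may indicate membership of that subsample.

The results have limits. Model (1) excludes early symptoms that both prompt an examination and predict a later transition, unless they are part of the state. Covariates change only at examinations. We require more smoothness of the baseline intensities than Gu et al. (2022). Our efficiency bound refers to an unrestricted scheme, so an analyst who knows that examinations are noninformative may do better. The cells and tuning sequences were chosen for the proofs, and we have not studied finite-sample performance.

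## Appendix. Proofs of Theorems

The proofs use five lemmas, given in the Supplement below. Let $\mathbb P$ be the law of a record. The symbol $\lesssim$ hides constants that depend on the scheme only through $(l_0,\pi,M)$. We write $\tilde O_p(a_n)$ for a term that is $O_p(n^\epsilon a_n)$ for every $\epsilon>0$. For a set $\mathcal A$ of histories, put
$$
\mu(\mathcal A)=E\sum_lC_l1\{H_l\in\mathcal A\},\qquad \Psi_{\mathcal A}(\theta)=E\sum_l1\{H_l\in\mathcal A\}\xi_l(\theta).
$$

Fix affinely independent points $x_0,\dots,x_d$ in the support of $\pi$. Let $\mathcal X_i$ be any subset of the covariate space that lies between the balls of radii $\delta/2$ and $\delta$ about $x_i$. The constant $\delta$ is fixed in Lemma 2 and makes these sets disjoint. Let $\mathcal T_1,\dots,\mathcal T_J$ be equal subintervals of $(0,\tau)$. A *block* $\mathcal B$ is a set of histories of one of the forms
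$$
\{1\le l\le l_0,\ S_l=j,\ X_l\in\mathcal X_i,\ T_l\in\mathcal T_a\},\qquad\{l=0,\ S_0=j,\ X_0\in\mathcal X_0\},
$$
with $j\in\mathcal S$ and $C_l=1$. Set $\sigma_{\mathcal B}=J$ and $\sigma_{\mathcal B}=1$, respectively. Condition 2 gives $\sigma_{\mathcal B}\mu(\mathcal B)\gtrsim1$.

Let $\mathcal W$ be the set of sequences $w$ of bounded row vectors $w_l(H_l)$, with finitely many nonzero terms. Put $\psi_w=\sum_lw_l\cdot\xi_l(\theta_0)$. Let $\mathcal M$ be the $L_2$ closure of $\{\psi_w:w\in\mathcal W\}$, and $\Pi$ the projection onto $\mathcal M$.

**Proof of Theorem 1.** Suppose that $\theta$ is compatible. Stopping (2) at $T_{l+1}\wedge t$ and conditioning on $H_l$ gives
$$
p_\theta(t\mid H_l)=E\big[1\{T_{l+1}>t\}e_{S(t)}\mid H_l\big]\ge0 .
$$
By right continuity, the inequality holds simultaneously for all $t$. This direction needs only bounded intensities.

Conversely, assume (5). Fix a history with $T_l=s$ and $S_l=j$, and suppress it from the notation. Let $Y$ be a Markov chain on $[s,\tau]$ with intensity matrix $Q=Q_\theta$ and $Y(s)=j$. We construct a randomized stopping time $T$ such that $(T,Y(T))$ has law $F$ on $(s,\tau]$.

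For $0<\epsilon<1$, put $F^\epsilon=(1-\epsilon)F$ and $p^\epsilon=(1-\epsilon)p+\epsilon e_jP(s,\cdot)$. Then $dp^\epsilon=p^\epsilon Q\,dt-dF^\epsilon$. If $k$ cannot be reached from $j$, then (5) forces $F_k=0$, and we set $\Gamma_k^\epsilon=0$. Otherwise, define
$$
\Gamma^\epsilon_k(dt)=\frac{F_k^\epsilon(dt)}{p_k^\epsilon(t-)}=\frac{F_k(dt)}{p_k(t-)+\epsilon(1-\epsilon)^{-1}P^{(j,k)}(s,t)} .
$$
This measure is finite on $[s',\tau]$ for each $s'>s$, and on all of $(s,\tau]$ when $k=j$. Its atoms are at most one because $p^\epsilon\ge0$. It increases as $\epsilon$ decreases. With one independent uniform variable $\omega$, set
$$
T^\epsilon=\inf\Big[t\in(s,\tau]:\prod_{s<u\le t}\{1-\Gamma^\epsilon_{Y(u)}(du)\}\le\omega\Big],
$$
where the product is a product integral and $\inf\emptyset=\infty$.

Let $q_k(t)=\Pr\{T^\epsilon>t,Y(t)=k\}$. Because $Y$ has no fixed jump times,
$$
\Pr\{T^\epsilon\in dt,Y(T^\epsilon)=k\}=q_k(t-)\Gamma_k^\epsilon(dt),\qquad dq=qQ\,dt-q(t-)\operatorname{diag}\Gamma^\epsilon(dt).
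$$
The vector $p^\epsilon$ solves the same linear equation. On $[s',\tau]$ the solution operator is substochastic, so the $\ell_1$ distance between $q$ and $p^\epsilon$ is nonincreasing. Both vectors tend to $e_j$ as $t\downarrow s$. Hence $q=p^\epsilon$, and $(T^\epsilon,Y(T^\epsilon))$ has law $F^\epsilon$.

As $\epsilon\downarrow0$, the times $T^\epsilon$ decrease to a stopping time $T$. On $\{T\le\tau\}$, right continuity gives $Y(T^\epsilon)\to Y(T)$. Thus $(T,Y(T))$ has law $F$.

This construction is measurable in the history. Apply it successively for $l=0,1,\dots$, generating the chains from one Poisson random measure. Draw $H_0$ and each $(X_{l+1},C_{l+1})$ from their observed conditional laws, using further independent uniform variables. Use the augmented filtration of the Poisson measure, with all the uniform variables included in $\mathcal F_0$. Then (1) holds, and the record has the required law. ∎

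**Proof of Theorem 2.** (a) By (4), $E\{\xi_l(\theta)\mid H_l\}=-p_\theta(\tau\mid H_l)$ on $\{C_l=1\}$. The entries of $p_\theta(\tau\mid H_l)$ sum to $\Pr(T_{l+1}=\infty\mid H_l)$, and they are nonnegative if $\theta$ is compatible. Hence $|\Psi_{\mathcal B}(\theta)|\le\gamma\mu(\mathcal B)$, and the same holds for $\theta_0$. Lemma 2, with $J$ sufficiently large, yields
$$
\|\theta-\theta_0\|^2\lesssim\gamma^2\sum_{\mathcal B}\mu(\mathcal B)\le(l_0+1)\gamma^2 .
$$

(b) If $c_2$ is small, (S6) gives $|P_\theta-P_{\theta_0}|\le(\gamma/2)P_{\theta_0}$ entrywise. Substitution into (4) shows that
$$
p_\theta(t\mid H_l)\ge(1+\gamma/2)p_{\theta_0}(t\mid H_l)-\gamma e_{S_l}P_{\theta_0}(T_l,t;X_l)\ge0 .
$$
Theorem 1 applies. ∎

**Proof of Theorem 3.** *Step 1: preliminary bounds.* Use a basis of $\mathcal V_n$ that is orthonormal under $\|\cdot\|$ and contains the coordinates of $b$. The estimators do not depend on this choice. Equivalence of norms for polynomials gives
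$$
\|\bar h\|_\infty\lesssim m^{1/2}\|v\|,\qquad\|h\|_2\lesssim m\|v\|,\qquad v\in\mathcal V_n. \tag{A1}
$$
Let $\theta_n=(\beta_0,\lambda_n)$, where $\lambda_n$ is the piecewise $L_2$ projection of $\lambda_0$. Then $\|\lambda_n-\lambda_0\|_\infty\lesssim m^{-\alpha}$, so $\theta_n\in\Theta$ for large $n$. The function $\bar\lambda_n-\bar\lambda_0$ vanishes at the knots. By (S2),
$$
\|\theta_n-\theta_0\|+\sup|U_{\theta_n}-U_{\theta_0}|\lesssim m^{-\alpha-1}.
$$

Condition 3 gives $\sigma_c\mu(c)\lesssim1$, and $\sum_c\mu(c)\le L_n+1$. Therefore
$$
\zeta_n^2=\sum_c\sigma_c\big[\mathbb P_n1\{H_l\in c\}\big]^2
$$
has mean $O(L_n)$. If $U_\theta$ is replaced in the definition of $g$ by any matrix function bounded by $a$, the resulting empirical mean has norm at most $2a\zeta_n$. Also, $g(\theta_0)$ has mean zero by (3), and $|g|^2\lesssim JL_n$. Thus
$$
|\mathbb P_ng(\theta_0)|=\tilde O_p\{(m/n)^{1/2}\},\qquad|\mathbb P_n\{g(\theta_n)-g(\theta_0)\}|=\tilde O_p(m^{-\alpha-1}). \tag{A2}
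$$

For large $n$, the sets $\mathcal X_i$ can be chosen so that each block is a union of at most $R_n$ cells. Since $J/m\to\infty$, (A1) shows that Lemma 2 applies to every $v\in\mathcal V_n$. The Cauchy–Schwarz inequality then gives, for $\theta\in\Theta\cap\mathcal V_n$,
$$
|\mathbb P\{g(\theta)-g(\theta_n)\}|^2\ge R_n^{-1}\sum_{\mathcal B}\sigma_{\mathcal B}|\Psi_{\mathcal B}(\theta)-\Psi_{\mathcal B}(\theta_n)|^2\gtrsim R_n^{-1}\|\theta-\theta_n\|^2. \tag{A3}
$$

Let $G$ be the derivative of $\mathbb Pg$ along $\mathcal V_n$ at $\theta_0$. Let $\Omega=\operatorname{var}g(\theta_0)$ and $W=(\Omega+R_n^{-2}I)^{-1}$. By (3), $\Omega$ is block diagonal across cells. Its part for cell $c$ is at most $2\sigma_c\mu(c)I$. Hence, by Cauchy–Schwarz and Lemma 2,
$$
v^{\rm T}G^{\rm T}WGv\ge\sum_c\frac{|\dot\Psi_c[v]|^2}{2\mu(c)+R_n^{-2}/\sigma_c}\ge\sum_{\mathcal B}\frac{|\dot\Psi_{\mathcal B}[v]|^2}{2\mu(\mathcal B)+R_n^{-1}/\sigma_{\mathcal B}}\gtrsim\|v\|^2. \tag{A4}
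$$
By (S2) and Condition 3,
$$
|Gv|^2\lesssim\sum_{l\le L_n}E|\dot\xi_l[v]|^2\lesssim L_n\|v\|^2.
$$
Thus $G$, $W$ and $\Phi=(G^{\rm T}WG)^{-1}G^{\rm T}W$ have operator norms at most $n^{o(1)}$.

*Step 2: the initial estimator.* By (S2) and (A1), $|g(\theta)-g(\theta')|\lesssim mL_n\|\theta-\theta'\|$ on $\Theta\cap\mathcal V_n$. For independent vectors of norm at most $a$, the bounded differences inequality shows that the centered mean has norm at most $a\{1+(2t)^{1/2}\}n^{-1/2}$ with probability at least $1-e^{-t}$.

Apply this on an $n^{-2}$-net of $\Theta\cap\mathcal V_n$, whose log-cardinality is $O(m\log n)$. With probability tending to one, uniformly in $\theta$,
$$
|(\mathbb P_n-\mathbb P)\{g(\theta)-g(\theta_n)\}|\lesssim mL_n\{(m\log n/n)^{1/2}\|\theta-\theta_n\|+n^{-2}\}.
$$
For $\kappa<1/3$, the coefficient of $\|\theta-\theta_n\|$ is $o(R_n^{-1/2})$. By the definition of $\tilde\theta$,
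$$
|\mathbb P_n\{g(\tilde\theta)-g(\theta_n)\}|\le2|\mathbb P_ng(\theta_n)|.
$$
Combining these bounds with (A2) and (A3), we find that $\tilde v=\tilde\theta-\theta_n$ satisfies $\|\tilde v\|=\tilde O_p\{(m/n)^{1/2}+m^{-\alpha-1}\}$. This proves (a).

*Step 3: linearization.* Under the assumption in (b), $\|\tilde v\|=\tilde O_p\{(m/n)^{1/2}\}$. Replacing $\theta_0$ by $\tilde\theta$ changes the derivative of $\mathbb P_ng$ by $\tilde O_p(m^{3/2}n^{-1/2})$, by (S5), (A1) and the bound on $\zeta_n$. The sampling error of this derivative at $\theta_0$ has mean squared Frobenius norm $O(m^3L_n^2/n)$.

The sampling errors of the blocks $\mathbb P_n\{g_c(\theta_0)g_c(\theta_0)^{\rm T}\}$ have total mean square $O(J^2L_n/n)$. So do those of the numbers $\sigma_c\mathbb P_n1\{H_l\in c\}$, whose maximum is therefore $O_p(1)$. Since $\sup|U_{\tilde\theta}-U_{\theta_0}|=\tilde O_p(mn^{-1/2})$, we obtain $\|\widehat\Omega-\Omega\|=\tilde O_p(mn^{-1/2})$. By (A4) and the norm bounds in Step 1, $\widehat\Phi$ exists with probability tending to one, and
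$$
\|\widehat\Phi-\Phi\|=\tilde O_p(m^{3/2}n^{-1/2}).
$$

Because $\widehat\Phi\widehat G=I$,
$$
\widehat\theta-\theta_n=-\widehat\Phi\{\mathbb P_ng(\theta_n)+r\},\qquad r=\mathbb P_n\{g(\tilde\theta)-g(\theta_n)\}-\widehat G\tilde v .
$$
By (S5) and (A1), $|r|\lesssim\zeta_nm\|\tilde v\|^2=\tilde O_p(m^2/n)$. Put $\psi_n=-\Phi_\beta g(\theta_0)$. Using (A2),
$$
\widehat\beta-\beta_0=\mathbb P_n\psi_n+\tilde O_p(m^2/n+m^{-\alpha-1})=\mathbb P_n\psi_n+o_p(n^{-1/2}). \tag{A5}
$$

*Step 4: the limit law.* Let $V_n=\operatorname{var}\psi_n$. Step 3 gives $\widehat V-V_n=o_p(1)$. Since $\Phi\Omega\Phi^{\rm T}\le(G^{\rm T}WG)^{-1}$, (A4) bounds $V_n$ from above. Lemma 3 gives
$$
E(\psi_n\ell_v)=\Phi_\beta Gv=b,\qquad v=(b,h)\in\mathcal V_n. \tag{A6}
$$
Taking $h=0$ and using Cauchy–Schwarz gives $|b|^4\lesssim(b^{\rm T}V_nb)|b|^2$, which bounds $V_n$ from below. Finally, $|\psi_n|\le n^{o(1)}m^{1/2}=o(n^{1/2})$, so the Lindeberg condition holds. This proves (b).

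Every bound used above depends on the scheme only through $(l_0,\pi,M)$, which proves the last assertion. ∎

**Proof of Theorem 4.** Let $\overline{\mathcal V}$ be the Hilbert space obtained by completing the smooth directions under $\|\cdot\|$. Its elements are triples $(b,\bar h(0),\bar h)$, where $\bar h\in L_2$ and $\bar h(0)$ is a free coordinate. We set $\bar h(\tau)=0$. By (S2) and Condition 3, each $D_l$ extends to a bounded linear map from $\overline{\mathcal V}$ into $L_2(\mathbb P)$. Define
$$
\mathcal I(v)=\sup_{w\in\mathcal W}\Big\{2E\sum_lw_l\cdot D_l[v]-E\psi_w^2\Big\}=E\sum_l\sup_z\{2z\cdot D_l[v]-z\Sigma_lz^{\rm T}\}. \tag{A7}
$$
The second equality follows by maximizing over bounded balls and using monotone convergence. By density in $L_2$, the first supremum may be restricted to uniformly continuous $w$. For smooth $v$, Lemma 3 gives
$$
\mathcal I(v)=E(\Pi\ell_v)^2=E\sum_lD_l[v]\Sigma_l^-D_l[v]^{\rm T}.
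$$

A smooth $h$ is a uniform limit of its piecewise projections. By (A6) and the boundedness of $V_n$, we therefore have $E(\psi_n\Pi\ell_v)\to b$ for every smooth $v$. Thus $\Pi\ell_v\mapsto b$ is a well-defined bounded linear map. Let $\psi^*$ be its Riesz representer in the closure of $\{\Pi\ell_v:v\text{ smooth}\}$, and put $V^*=\operatorname{var}\psi^*$. Then $E(\psi_n\psi^{*\rm T})\to V^*$, and for each vector $a$,
$$
a^{\rm T}V^*a=\sup_{v\text{ smooth}}\{2a^{\rm T}b-\mathcal I(v)\}=\sup_{v\in\overline{\mathcal V}}\{2a^{\rm T}b-\mathcal I(v)\}. \tag{A8}
$$
The second equality follows from Lemma 4. The first gives the stated formula for $V^*$.

Write $\mathcal I_n(v)=v^{\rm T}G^{\rm T}WGv$, and let $v_n=(b_n,h_n)$ maximize $2a^{\rm T}b-\mathcal I_n(v)$ over $\mathcal V_n$. By Step 4 above,
$$
a^{\rm T}V_na\le2a^{\rm T}b_n-\mathcal I_n(v_n).
$$
By (A4), $v_n$ is bounded. Every subsequence thus has a further subsequence converging weakly to some $v\in\overline{\mathcal V}$.

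Fix a uniformly continuous $w\in\mathcal W$. Let $w^n$ be constant on each cell, with the value $w^n_c$ that $w$ takes at one point of the cell. Then $w^n\to w$ uniformly on $\{C_l=1\}$. The vector $z$ that stacks $\sigma_c^{-1/2}(w_c^n)^{\rm T}$ has $|z|^2=O(R_n)$. Therefore
$$
\mathcal I_n(v_n)\ge-2z^{\rm T}Gv_n-z^{\rm T}(\Omega+R_n^{-2}I)z=2E\sum_lw^n_l\cdot D_l[v_n]-E\psi_{w^n}^2-o(1).
$$
Passing to the limit and taking the supremum over $w$ gives $\liminf\mathcal I_n(v_n)\ge\mathcal I(v)$. By (A8), $\limsup a^{\rm T}V_na\le a^{\rm T}V^*a$.

Together with $E(\psi_n\psi^{*\rm T})\to V^*$, this implies $\psi_n\to\psi^*$ in $L_2$. Hence $\widehat V\to V^*$ in probability, and (A5) becomes
$$
\widehat\beta-\beta_0=\mathbb P_n\psi^*+o_p(n^{-1/2}).
$$

By Lemma 5, $\psi^*$ lies in the tangent space and is orthogonal to the scores for the scheme. It also satisfies $E(\psi^*\ell_v)=b$. Thus it is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

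## Supplement. Five Lemmas

Write $\|v\|_\circ=|b|+\|\bar h\|_2$. Let $d_{jk}$ be the length of a shortest directed path from $j$ to $k$.

**Lemma 1.** *Let $\theta,\theta'\in\Theta$ and $v=(b,h)=\theta-\theta'$. Put $\Delta=U_\theta-U_{\theta'}$ and $A(t,x)=\int_t^\tau(Q_\theta-Q_{\theta'})(u,x)\,du$. Suppressing $x$, we have*
$$
\Delta(t)=A(t)U_{\theta'}(t)+\int_t^\tau P_\theta(t,u)(Q_\theta A-AQ_{\theta'})(u)U_{\theta'}(u)\,du, \tag{S1}
$$
$$
|\Delta(t)|+|\nabla_x\Delta(t)|\lesssim|\bar h(t)|+\|v\|_\circ, \tag{S2}
$$
$$
|\partial_t\Delta(t)|\lesssim|h(t)|+|\bar h(t)|+\|v\|_\circ, \tag{S3}
$$
$$
|e_jA(t)|\lesssim|e_j\Delta(t)|+\int_t^\tau|A(u)|\,du. \tag{S4}
$$
*The same statements hold for the derivative $\dot U_\theta[v]$, with $\theta'=\theta$ and $A$ replaced by its derivative $\dot A$. The second derivative satisfies*
$$
\sup_{t,x}|\ddot U_\theta[v,v']|\lesssim(|b|+\|h\|_2)\|v'\|_\circ+(|b'|+\|h'\|_2)\|v\|_\circ. \tag{S5}
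$$
*Under Condition 1, if $k$ is reachable from $j$ and $\eta=|\beta-\beta_0|+\|\lambda-\lambda_0\|_\infty$ is sufficiently small, then*
$$
P_{\theta_0}^{(j,k)}(s,t)\asymp(t-s)^{d_{jk}},\qquad|P_\theta^{(j,k)}-P_{\theta_0}^{(j,k)}|\lesssim\eta P_{\theta_0}^{(j,k)}. \tag{S6}
$$

*Proof.* By Gronwall's inequality, $P_\theta$, its inverse and its gradient in $x$ are bounded uniformly on $\Theta$. Duhamel's equation (Andersen et al., 1993, Theorem II.6.2) states that
$$
\Delta(t)=\int_t^\tau P_\theta(t,u)(Q_\theta-Q_{\theta'})(u)U_{\theta'}(u)\,du .
$$
Integration by parts gives (S1). For $(j,k)\in\mathcal D$,
$$
e^{-\beta_{jk}^{\rm T}x}A^{(j,k)}(t,x)=\bar h_{jk}(t)+(1-e^{-b_{jk}^{\rm T}x})\bar\lambda'_{jk}(t). \tag{S7}
$$
Hence $|A|+|\nabla_xA|\lesssim|\bar h(t)|+|b|$, and (S2) follows. Multiplying (S1) on the right by $U_{\theta'}(t)^{-1}$ gives (S4). The backward equation gives (S3). The same arguments apply to the derivative, for which
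$$
\dot A^{(j,k)}(t,x)=e^{\beta_{jk}^{\rm T}x}\{\bar h_{jk}(t)+b_{jk}^{\rm T}x\,\bar\lambda_{jk}(t)\}.
$$

Differentiating the backward equation twice gives
$$
\ddot U[v,v'](t)=\int_t^\tau P(t,u)\{\dot Q[v]\dot U[v']+\dot Q[v']\dot U[v]+\ddot Q[v,v']U\}(u)\,du .
$$
Cauchy–Schwarz and (S2) yield (S5).

Finally, expand $P_{\theta_0}^{(j,k)}(s,t)$ according to the number $i$ of jumps. The $i$th term is at most $\{C(t-s)\}^i/i!$ for a constant $C$, and it vanishes for $i<d_{jk}$. The term with $i=d_{jk}$ is at least a constant times $(t-s)^{d_{jk}}$. Replacing $\theta_0$ by $\theta$ multiplies the $i$th term by a factor between $e^{-C\eta(i+1)}$ and $e^{C\eta(i+1)}$. Summation proves (S6). ∎

**Lemma 2.** *Under Conditions 1–3, there are $\delta,\eta>0$ with the following property. Let $\theta,\theta'\in\Theta$ with $\lambda'\ge\lambda_0/2$, and suppose that $v=\theta-\theta'$ satisfies $\|h\|_2+\|v\|\le\eta J\|v\|$. Then*
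$$
\|v\|^2\lesssim\sum_{\mathcal B}|\Psi_{\mathcal B}(\theta)-\Psi_{\mathcal B}(\theta')|^2/\mu(\mathcal B).
$$
*For any direction $v$ satisfying the same restriction, the bound also holds with the derivative $\dot\Psi_{\mathcal B}[v]$ at $\theta_0$ in place of the difference.*

*Proof.* Let $y_{\mathcal B}=\{\Psi_{\mathcal B}(\theta)-\Psi_{\mathcal B}(\theta')\}/\mu(\mathcal B)$. This is the average over the block of
$$
e_{S_{l+1}}\Delta(T_{l+1},X_l)-e_j\Delta(T_l,X_l).
$$
Put $Y^2=\sum_{\mathcal B}|y_{\mathcal B}|^2/\sigma_{\mathcal B}$ and $Z=Y+(\delta+\eta)\|v\|$. Until the last paragraph of the proof, constants do not depend on $\delta$ or $\eta$.

Consider the block indexed by $(j,i,a)$, and let $s\in\mathcal T_a$. Since $\Delta$ vanishes at $\tau$ and at $\infty$, Condition 3 gives
$$
E\{|\Delta(T_{l+1},X_l)|\mid H_l\}\le M\int_{T_l}^\tau|\Delta(t,X_l)|\,dt .
$$
Use (S2) and (S3) to move $(T_l,X_l)$ to $(s,x_i)$. We obtain
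$$
|e_j\Delta(s,x_i)|\lesssim\int_s^\tau|\Delta(t,x_i)|\,dt+|y_{\mathcal B}|+\delta\{|\bar h(s)|+\|v\|\}+\int_{\mathcal T_a}(|h|+|\bar h|+\|v\|).
$$
As a function of $s$, the last term has $L_2$ norm at most a constant times $(\|h\|_2+\|v\|)/J\le\eta\|v\|$. The rows of $\Delta$ for absorbing states vanish. Summing over $j$ and applying Gronwall's inequality gives $\|\Delta(\cdot,x_i)\|_2\lesssim Z$. A second application, to (S4), gives $\|A(\cdot,x_i)\|_2\lesssim Z$.

Subtract (S7) at $x_0$ from (S7) at $x_i$. Since $b$ is bounded and $\|\bar\lambda'_{jk}\|_2\gtrsim1$, we get $|b_{jk}^{\rm T}(x_i-x_0)|\lesssim Z$. Affine independence gives $|b|\lesssim Z$, and then (S7) gives $\|v\|_\circ\lesssim Z$.

For a baseline block, (S2) and Condition 3 give
$$
|e_j\Delta(0,x_0)|\lesssim|y_{\mathcal B}|+\delta\|v\|+\|v\|_\circ\lesssim Z .
$$
By (S4) and (S7), $|\bar h(0)|\lesssim Z$. Thus $\|v\|\lesssim Y+(\delta+\eta)\|v\|$.

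Fix $\delta$ and $\eta$ small enough to absorb the last term. Since $\sigma_{\mathcal B}\mu(\mathcal B)\gtrsim1$, the first assertion follows. For the second, take $\theta'=\theta_0$ and $\theta=\theta_0+\epsilon v$, and let $\epsilon\to0$. ∎

For bounded $h$, the complete-data score is
$$
\ell_v=\sum_lC_l\sum_{(j,k)\in\mathcal D}\int_{(T_l,T_{l+1}]}\{h_{jk}(t)/\lambda_{0jk}(t)+b_{jk}^{\rm T}X_l\}\,dM_{jk}(t).
$$

**Lemma 3.** *Under Condition 1 and a closed scheme, $E\ell_v^2\lesssim|b|^2+\|h\|_\infty^2$, and*
$$
E(\psi_w\ell_v)=E\sum_lw_l\cdot D_l[v],\qquad w\in\mathcal W .
$$

*Proof.* The first bound is the martingale isometry. By (2), the predictable covariation of $w_l\cdot\xi_l(\theta_0)$ and $\ell_v$ is
$$
C_l\int_{T_l}^{T_{l+1}}e_{S(t)}(\dot Q[v]U)(t,X_l)\,w_l^{\rm T}\,dt .
$$
We have $\partial_t\dot U[v]+Q\dot U[v]=-\dot Q[v]U$. By Dynkin's formula, the expectation of the display is $-E(w_l\cdot\dot\xi_l[v])$. ∎

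**Lemma 4.** *Under Conditions 1–5, if $v\in\overline{\mathcal V}$ and $\mathcal I(v)<\infty$, then there are smooth $v_i$ with the same component $b$ such that $\mathcal I(v_i)\to\mathcal I(v)$.*

*Proof.* Write $\bar t=\tau-t$ and $\|v\|_*^2=\|v\|^2+\int_0^\tau|\bar h(t)|^2\bar t^{-1}dt$. We show that
$$
\mathcal I(v)\lesssim\|v\|_*^2\lesssim\mathcal I(v)+\|v\|^2. \tag{S8}
$$
This suffices, because $\mathcal I^{1/2}$ is a seminorm, and smooth functions $\bar h$ that vanish near $\tau$ and have a prescribed value at $0$ are dense in $L_2(dt/\bar t)$.

Fix a history with $C_l=1$, $T_l=s$ and $S_l=j$, and evaluate everything at $\theta_0$. Put $\nu_k=f_k/p_k\le M$, with $0/0=0$. Then $p'=p(Q-\operatorname{diag}\nu)$ on $(s,\tau)$, so
$$
p(t)\ge e^{-M\tau}e_jP(s,t),\qquad s\le t<\tau. \tag{S9}
$$
Since the scheme is closed, $F(\{\tau\})=p(\tau-)$. Retaining only the event $T_{l+1}=\tau$ gives
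$$
z\Sigma_lz^{\rm T}\ge e^{-M\tau}\sum_kU^{(j,k)}(s)\{z_k-e_jU(s)z^{\rm T}\}^2 .
$$
The entries of $D_l[v]$ sum to zero. Hence the inner supremum in (A7) is at most $e^{M\tau}\sum_kD_l[v]_k^2/U^{(j,k)}(s)$.

Put $\chi(t,j)=\sum_k\{\dot U^{(j,k)}[v](t)\}^2/U^{(j,k)}(t)$. By (3) and Cauchy–Schwarz,
$$
\sum_k\frac{D_l[v]_k^2}{U^{(j,k)}(s)}\le2\chi(s,j)+2E\{\chi(T_{l+1},S_{l+1})\mid H_l\}.
$$
The matrix $\dot A$ connects states at most one step apart, and $Q\dot A-\dot AQ$ connects states at most two steps apart. Thus $\dot U^{(j,k)}=0$ when $k$ is unreachable from $j$. Otherwise, (S1) and (S6) give
$$
|\dot U^{(j,k)}[v](t)|\lesssim\bar t^{(d_{jk}-1)_+}|\dot A(t)|+\bar t^{(d_{jk}-2)_+}\int_t^\tau|\dot A| .
$$
Since $|\dot A(t)|\lesssim|\bar h(t)|+\bar t|b|$ and $U^{(j,k)}(t)\asymp\bar t^{d_{jk}}$,
$$
\chi(t,j)\lesssim\bar t^{-1}|\dot A(t)|^2+\bar t^{-2}\Big(\int_t^\tau|\dot A|\Big)^2\lesssim\bar t^{-1}|\bar h(t)|^2+\|v\|_*^2,\qquad t<\tau.
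$$
Also, $\chi(\tau,j)=0$. By Condition 5, the observed examination hazard is at most $M$, so $E\sum_l1\{T_l\in dt\}\le M\,dt$ on $(0,\tau)$. Summing over examinations proves the first inequality in (S8).

For the second, (2) gives $\Sigma_l\lesssim\bar sI$. Hence
$$
\mathcal I(v)\gtrsim E\sum_lC_l|D_l[v]|^2/(\tau-T_l).
$$
Condition 3 and (S2) give $|e_j\dot U[v](s)|\lesssim|D_l[v]|+\bar s^{1/2}\|v\|$. By (S4), for $(j,k)\in\mathcal D$,
$$
|\bar h_{jk}(s)|^2/\bar s\lesssim|D_l[v]|^2/\bar s+\|v\|^2 .
$$
Sum over $1\le l\le l_0$, take expectations, and use Condition 2. ∎

We now specify the submodels used in Theorem 4. Under Conditions 4 and 5, the records have the same law as in the scheme with examination intensity $\nu_{S(t-)}(t\mid H_l)$ and a closing examination at $\tau$. Indeed, in both schemes $p$ solves $p'=p(Q-\operatorname{diag}\nu)$. We perturb this representation in three ways, possibly at once:

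- $\theta_0$ becomes $\theta_0+\epsilon v$, with $v$ smooth;
- $\nu$ is multiplied by $1+\epsilon a+O(\epsilon^2)$;
- the law of $H_0$ and the conditional laws of $(X_l,C_l)$ are multiplied by $1+\epsilon a'$, with $a'$ conditionally centered.

The last two perturbations are bounded and involve finitely many $l$.

The complete data form a marked point process with bounded intensities, so these submodels are differentiable in quadratic mean. This property passes to any statistic of the complete data, and the new score is the conditional expectation of the old one (Le Cam and Yang, 1988). Let $\mathcal N$ be the closed span of the observed-data scores with $v=0$.

**Lemma 5.** *Under Conditions 1–5, $\mathcal N$ is the orthogonal complement of $\mathcal M$ among the mean-zero functions in $L_2(\mathbb P)$. Consequently, the tangent space is the orthogonal sum of $\mathcal N$ and the closure of $\{\Pi\ell_v:v\text{ smooth}\}$.*

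*Proof.* Each $\psi_w$ is bounded and, by (3), has mean zero along every submodel with $v=0$. Hence $\mathcal M\perp\mathcal N$.

Conversely, let $\phi$ have mean zero and be orthogonal to $\mathcal N$. Expand $\phi$ in martingale differences along
$$
\sigma(H_0)\subset\sigma(H_0,T_1,S_1)\subset\sigma(H_1)\subset\cdots .
$$
The differences for $H_0$ and for each $(X_l,C_l)$ vanish, because their conditional laws are unrestricted. Let $\phi_l(T_{l+1},S_{l+1})$ be the difference for the next examination, with its dependence on $H_l$ suppressed.

Take bounded functions $a_k(t,H_l)$, and replace $f_k$ by $(1+\epsilon a_k)f_k$ on $(s,\tau)$. Then $p(t)$ becomes
$$
p(t)-\epsilon\int_s^t(af)(u)P(u,t)\,du,
$$
where $af$ is the coordinatewise product. By (5) and (S9), the integral is bounded in absolute value, coordinatewise, by $\|a\|_\infty e^{M\tau}p(t)$. The new ratio $f/p$ is therefore an allowed perturbation of $\nu$.

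The score of this perturbation is $a_k(t)$ at $(t,k)$ for $t<\tau$. At $(\tau,k)$ it is $-\{\int_s^\tau(af)U\}_k/p_k(\tau-)$. Put $z_k=\phi_l(\tau,k)$, with $z_k=0$ if $k$ is unreachable. Orthogonality gives
$$
E\Big[C_l\sum_k\int_s^\tau a_k(t)f_k(t)\{\phi_l(t,k)-e_kU(t)z^{\rm T}\}\,dt\Big]=0 .
$$
Since $a$ is arbitrary, $\phi_l=e_{S_{l+1}}U(T_{l+1},X_l)z^{\rm T}$ almost surely on $\{C_l=1\}$. Its conditional mean is zero, so (3) gives $\phi_l=z(H_l)\cdot\xi_l(\theta_0)$. Truncating $z$ shows that $\phi_l\in\mathcal M$. Hence $\phi\in\mathcal M$. ∎
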